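# Direct Secant Updates of Sparse Factorizations Without Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Doolittle updating method of Dennis and Marwil solves sparse nonlinear systems by correcting one triangular factor of an approximate Jacobian. Its convergence theorem requires periodic restarts from a fresh factorization and a test that suppresses some row corrections. This paper gives a damped secant update of both factors that needs neither safeguard. For every sparsity pattern, an iteration takes one function evaluation and arithmetic proportional to the number of nonzeros in the factors. If the Jacobian is nonsingular and Lipschitz continuous at the solution, and the initial point and matrix are good enough, the method converges q-superlinearly. In $k$ steps it multiplies the residual norm by at most $(14\tau/\sqrt k)^k$, where $\tau$ measures the initial error and the conditioning of the initial factors. We also show that the original method can fail to converge locally when either safeguard is removed, as its authors conjectured.

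**1. Introduction.** Let $F:\Omega\subset\mathbf R^n\to\mathbf R^n$ be continuously differentiable on an open convex set, with a sparse Jacobian $J(x)$. We seek a zero $x_*$ of $F$ at which $J_*=J(x_*)$ is nonsingular, and we suppose that

$$\|J(x)-J_*\|\le\gamma\|x-x_*\|\qquad(x\in\Omega).\tag{1.1}$$

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ is the corresponding inner product, and $\|\cdot\|_2$ is the spectral norm.

A quasi-Newton method solves $B_ks_k=-F(x_k)$ and sets $x_{k+1}=x_k+s_k$. The sparse update of Schubert [17] and Broyden [4] adds to $B_k$ the matrix

$$\Delta_k=\sum_{i=1}^n\big(\|S_is_k\|^2\big)^+F_i(x_{k+1})\,e_i(S_is_k)^T.\tag{1.2}$$

Here $S_i$ projects onto the coordinates allowed in row $i$, and $a^+=1/a$ for $a\ne0$, $0^+=0$. The sum satisfies the secant equation $(B_k+\Delta_k)s_k=y_k$, where $y_k=F(x_{k+1})-F(x_k)$. Since $\Delta_k$ may have rank $n$, each step calls for a new factorization.

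Dennis and Marwil [8] avoid this expense by factoring once, holding $L$ fixed, and applying the sparse update to $U$. They correct row $j$ only if $\|s_k\|\le\beta\|S_js_k\|$, and they reevaluate and refactor the Jacobian every $m$ steps. Their Theorem 3.9 gives local convergence, with a superlinear rate that comes from the Newton steps taken at the restarts. They conjecture in [8, Section 5] that both safeguards are necessary.

Later work removed the restarts by making the secant equation linear in the unknown factors. Johnson and Austria [11] update $L^{-1}$ and $U$ and obtain q-superlinear convergence. Sparse versions are due to Chadee [6] and to Bai and Wang [1], [2], and Martínez [13] treats a general family of approximations of the form $A^{-1}R$. These methods depend on the sparsity of an inverse factor, and $L^{-1}$ is generally a full triangle even when $J$ is tridiagonal. See [14] for a survey. One could also spread the refactorization of a sparse Broyden matrix over many iterations, but the factors then lag by a number of steps that grows with the fill. We know of no earlier direct update that works within the patterns of $L$ and $U$, for a general sparse Jacobian, and has been proved q-superlinearly convergent without refactorization.

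Section 2 describes such an update, and Section 3 establishes its convergence under the hypotheses of [8]. The rate has the form proved by Lin, Ye and Zhang [12] for the dense Broyden method. Section 4 shows that this form is sharp for our method, uniformly in $n$, and proves the conjecture of [8] as it concerns convergence.

**2. A Method That Updates Both Factors.** We absorb the row permutation of the initial factorization into $F$. Partition $\{1,\dots,n\}$ into consecutive sets $D_1,\dots,D_p$, and let $R_t$ and $C_t$ be subsets of $D_t\cup\dots\cup D_p$ that contain $D_t$. Let $\mathfrak L$, $\mathfrak U$ and $Z$ be the spaces of matrices supported on

$$\bigcup_tR_t\times D_t,\qquad\bigcup_tD_t\times C_t,\qquad\bigcup_tR_t\times C_t,$$

respectively. Then $LU\in Z$ for $L\in\mathfrak L$ and $U\in\mathfrak U$. We assume that the patterns contain the Jacobian and all the fill:

$$J(x)\in Z\quad(x\in\Omega),\qquad Z=\mathfrak L+\mathfrak U.\tag{2.1}$$

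For any sparse Jacobian, symbolic Gaussian elimination produces such sets with $D_t=\{t\}$. Larger sets $D_t$ give block triangular factors. Put

$$f_t=|R_t|+|C_t|,\qquad N=\sum_t|D_t|f_t,$$

so that $N$ is the number of entries stored in the two factors. In (1.2), the projections $S_i$ will refer to the pattern of $Z$.

Write $\theta=(L,U)$, $\|\theta\|^2=\|L\|^2+\|U\|^2$ and $B(\theta)=LU$. Consider minimizing $\frac12\|\theta-\theta_0\|^2$ subject to the secant equations $B(\theta)s_j=y_j$. Apart from terms independent of $\theta$, the Lagrangian is

$$\tfrac12\|\theta-\theta_0\|^2-\langle W,B(\theta)\rangle,$$

where the multipliers are collected in one matrix $W\in Z$. It is stationary when $\theta=\theta_0+T(W)\theta$, where

$$T(W)(L,U)=\big(\Pi_{\mathfrak L}(WU^T),\ \Pi_{\mathfrak U}(L^TW)\big)$$

and $\Pi$ denotes orthogonal projection.

This equation is linear in $\theta$, and it splits into independent pieces. Call the $f_t\times|D_t|$ array obtained by stacking $L[R_t,D_t]$ on $U[D_t,C_t]^T$ the $t$th *panel* of $\theta$. Then $T(W)$ multiplies the $t$th panel on the left by

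$$\begin{bmatrix}0&W[R_t,C_t]\\ W[R_t,C_t]^T&0\end{bmatrix}.\tag{2.2}$$

Our plan is to accumulate damped corrections (1.2) in $W$ and to let the factors follow the stationary point. An auxiliary pair $z_k\in\mathfrak L\times\mathfrak U$ lets them do so cheaply.

*Two-Factor Updating Algorithm.*

(1) Choose $x_0$, nonsingular $L_0\in\mathfrak L$ and $U_0\in\mathfrak U$, a bound $M\ge\max(\|L_0\|_2,\|U_0\|_2)$, and $\nu\ge1$. Set $\eta=1/(16\nu M^2)$, $z_0=\theta_0=(L_0,U_0)$, $W_0=0$ and $k=0$.

(2) Stop if $F(x_k)=0$. Otherwise, with $\theta_k=(L_k,U_k)$, solve $L_kU_ks_k=-F(x_k)$ and set $x_{k+1}=x_k+s_k$.

(3) Form $\Delta_k$ by (1.2), and set
$$W_{k+1}=W_k+\eta\Delta_k,\qquad\theta_k'=\theta_k+\eta T(\Delta_k)z_k,\qquad g_k=\theta_k'-z_k.$$

(4) Choose $d_k$ by one of the rules below, and set
$$z_{k+1}=z_k+d_k,\qquad\theta_{k+1}=\theta_k'+T(W_{k+1})d_k.$$
Increase $k$ by one and return to (2).

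The same rule is used throughout. Each has an associated number $f$, which enters the analysis.

*Entry rule* (for $D_t=\{t\}$). In each panel, $d_k$ retains one entry of $g_k$ of largest modulus and is zero elsewhere. Put $f=\max_tf_t$.

*Block rule.* Take $d_k=(I-T(W_{k+1}))^{-1}g_k$. Put $f=1$.

Write $B_k=L_kU_k$ and $H_k=I-T(W_k)$. By induction,

$$\theta_k=\theta_0+T(W_k)z_k,\qquad g_k=\theta_0-H_{k+1}z_k.\tag{2.3}$$

We measure cost in arithmetic operations and comparisons, assuming that stored entries can be addressed directly. Although $\Delta_k$ may have rank $n$, each submatrix $\Delta_k[R_t,C_t]$ has rank at most one. Indeed, it equals $\lambda[R_t]\,s_k[C_t]^T$, where $\lambda_i=(\|S_is_k\|^2)^+F_i(x_{k+1})$. Hence step (3) costs $O(N)$. With the entry rule, step (4) uses a single column of each matrix (2.2). *With the entry rule, therefore, the storage and the work per iteration are $O(N)$ for every sparsity pattern.* This is the order of a triangular solve with the factors, and of an updating step in [8].

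With the block rule, (2.3) gives $z_k=\theta_k=H_k^{-1}\theta_0$. We store the inverses of the $f_t\times f_t$ matrices by which $H_k$ acts on the panels. They start as identity matrices and undergo changes of rank at most two, which the Sherman–Morrison–Woodbury formula handles. Each panel of $g_k$, and hence of $d_k=\theta_{k+1}-\theta_k$, has rank at most two. The inverses of the diagonal blocks of $L_k$ and $U_k$, once computed at the start, can thus be updated in the same way. An iteration costs $O(\sum_tf_t^2)$.

This is again $O(N)$ whenever $f_t=O(|D_t|)$. One example is a band matrix cut into blocks of the size of its bandwidth. Another is nested dissection of a square grid [9], with the separators as blocks. There an iteration costs $O(n\log n)$, while a factorization costs order $n^{3/2}$.

Several ingredients are familiar. Updating multipliers and recovering the unknowns from a regularized problem is the device of Bregman [3] and of dual averaging [15]. Online learning was applied to quasi-Newton matrices in [10], and Chow and Patel [7] treat the entries of sparse factors as unknowns in bilinear equations. The entry rule is the Gauss–Southwell rule [16].

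**3. Convergence.** The goal of this section is Theorem 3.7. We first record some properties of $T$ and show that $J_*$ has factors near $\theta_0$. We then prove a bounded deterioration estimate in the manner of [5], for an error measure that changes with $W_k$. The induction that completes the proof is in Appendix 1.

Let $K\ge\max(\|L_0^{-1}\|_2,\|U_0^{-1}\|_2)$. Dividing $F$ by $M^2$ and both initial factors by $M$ replaces $M$ by $1$ and $K$ by $MK$, and leaves $x_k$ and $W_k$ unchanged. *Until Theorem 3.7 we therefore take $M=1$*, so that $K\ge1$. Let
$$\mathcal N=\{\theta\in\mathfrak L\times\mathfrak U:\|\theta-\theta_0\|\le1/3\}.$$

LEMMA 3.1. *Let $W\in Z$. Then $T(W)$ is self-adjoint, its operator norm is at most $\|W\|$, and $\langle T(W)\theta,\theta\rangle=2\langle W,B(\theta)\rangle$. Moreover $\|T(W)\theta_0\|\le\sqrt2\|W\|$, and for $\theta,\theta'\in\mathcal N$,*
$$\|T(W)\theta\|\le2\|W\|,\qquad\|B(\theta)-B(\theta')\|\le2\|\theta-\theta'\|.$$

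*Proof.* For $(L,U)$ and $(X,Y)$ in $\mathfrak L\times\mathfrak U$ we have

$$\langle T(W)(L,U),(X,Y)\rangle=\langle W,XU+LY\rangle,\tag{3.1}$$

which is symmetric in the two pairs. Also
$$\|T(W)(L,U)\|\le(\|L\|_2^2+\|U\|_2^2)^{1/2}\|W\|$$
and $LU-L'U'=(L-L')U+L'(U-U')$. On $\mathcal N$ both factors have spectral norm at most $4/3$, and $4\sqrt2/3<2$. All the assertions follow. ∎

LEMMA 3.2. (a) *For $W\in Z$, $\|W\|\le K^2\|T(W)\theta_0\|$.*

(b) *If $\|B_0-J_*\|\le\delta$ and $2K^4\delta\le1$, there is $\theta_*\in\mathfrak L\times\mathfrak U$ with $B(\theta_*)=J_*$ and $\|\theta_*-\theta_0\|\le2K^2\delta$.*

*Proof.* Let $\mathfrak L^\circ$ consist of the members of $\mathfrak L$ with zero diagonal blocks. By (2.1), $Z=\mathfrak L^\circ\oplus\mathfrak U$. For $(X,Y)\in\mathfrak L^\circ\times\mathfrak U$ put $A=XU_0+L_0Y\in Z$. Then
$$L_0^{-1}AU_0^{-1}=L_0^{-1}X+YU_0^{-1}.$$
The first term on the right is strictly block lower triangular and the second is block upper triangular, so they are orthogonal. Hence
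$$\|X\|^2+\|Y\|^2\le\|L_0^{-1}X\|^2+\|YU_0^{-1}\|^2\le K^4\|A\|^2.$$
The map $(X,Y)\mapsto A$ is thus injective between spaces of equal dimension, and its inverse $\Gamma$ has norm at most $K^2$. By (3.1), $\|W\|^2=\langle T(W)\theta_0,\Gamma W\rangle$, which gives (a).

Since $\|B(u)\|\le\frac12\|u\|^2$, the continuous map $u\mapsto\Gamma(J_*-B_0-B(u))$ sends the ball $\|u\|\le2K^2\delta$ into itself. By Brouwer's theorem it has a fixed point $u$, and $\theta_*=\theta_0+u$ satisfies (b). ∎

LEMMA 3.3. *Let $x_k,x_{k+1}\in\Omega$, $\bar J_k=\int_0^1J(x_k+ts_k)\,dt$ and $\sigma_k=\|\bar J_k-J_*\|$. Then $\Delta_ks_k=F(x_{k+1})$, $\|\Delta_k\|\le\|\bar J_k-B_k\|$, and*
$$\langle\Delta_k,B_k-J_*\rangle\le-\tfrac34\|\Delta_k\|^2+\sigma_k^2.$$

*Proof.* We have $F(x_{k+1})=(\bar J_k-B_k)s_k$ and $\bar J_k-B_k\in Z$. So row $i$ of $\Delta_k$ is the orthogonal projection of row $i$ of $\bar J_k-B_k$ onto the span of $S_is_k$. This gives the first two assertions, and also $\langle\Delta_k,B_k-\bar J_k\rangle=-\|\Delta_k\|^2$. Finally, $\langle\Delta_k,\bar J_k-J_*\rangle\le\frac14\|\Delta_k\|^2+\sigma_k^2$. ∎

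We measure errors by the Lagrangian itself.

*Definition* 3.4. Fix $\theta_*$ with $B(\theta_*)=J_*$, and fix $\omega\in(0,1/7]$. When $\|W_k\|\le\omega$, put
$$\psi_k(\theta)=\tfrac12\|\theta-\theta_0\|^2-\langle W_k,B(\theta)\rangle,\qquad\bar\theta_k=H_k^{-1}\theta_0,$$
$$E_k(\theta)=\psi_k(\theta)-\psi_k(\bar\theta_k),\qquad\Phi_k=E_k(\theta_*)+\omega E_k(z_k).$$

By Lemma 3.1, $\psi_k$ is a quadratic with gradient $H_k\theta-\theta_0$, and the eigenvalues of $H_k$ lie in $[3/4,5/4]$. Thus $\bar\theta_k$ minimizes $\psi_k$, and

$$E_k(\theta)\ge\tfrac38\|\theta-\bar\theta_k\|^2.\tag{3.2}$$

Since $H_k(\bar\theta_k-\theta_0)=T(W_k)\theta_0$, Lemmas 3.1 and 3.2(a) give

$$\|\bar\theta_k-\theta_0\|\le2\|W_k\|,\qquad\|W_k\|\le\tfrac54K^2\|\bar\theta_k-\theta_0\|.\tag{3.3}$$

In particular $\bar\theta_k\in\mathcal N$. The next lemma is the only place where the two rules are treated separately.

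LEMMA 3.5. *If $\|W_{k+1}\|\le\omega$, then with either rule*
$$E_{k+1}(z_{k+1})\le E_{k+1}(z_k)-\frac1{4f}\|\bar\theta_{k+1}-z_k\|^2.$$

*Proof.* For the block rule $z_{k+1}=\bar\theta_{k+1}$, and (3.2) applies. For the entry rule, each panel of $d_k$ has at most one nonzero entry and (2.2) has zero diagonal, so $\langle d_k,H_{k+1}d_k\rangle=\|d_k\|^2$. By (2.3), the gradient of $\psi_{k+1}$ at $z_k$ is $-g_k$. The decrease is therefore
$$\langle g_k,d_k\rangle-\tfrac12\|d_k\|^2=\tfrac12\|d_k\|^2\ge\|g_k\|^2/(2f).$$
Since $g_k=H_{k+1}(\bar\theta_{k+1}-z_k)$, this is at least $9\|\bar\theta_{k+1}-z_k\|^2/(32f)$. ∎

We come to the deterioration estimate. The corresponding bound in [8, Lemma 3.6] contains a term that depends on $x_0-x_*$ and does not decay with $k$. No such term appears here.

LEMMA 3.6. *Suppose that $x_k,x_{k+1}\in\Omega$, that $\theta_k,z_k\in\mathcal N$, that $\|W_k\|,\|W_{k+1}\|\le\omega$, and that $(4+16f\omega)\eta\le1/2$. Then*
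$$\Phi_{k+1}\le\Phi_k-\tfrac14\eta\|\Delta_k\|^2+\eta\sigma_k^2.$$

*Proof.* Put $a=\eta\|\Delta_k\|$ and $\zeta=\|\bar\theta_{k+1}-z_k\|$. We have $\psi_{k+1}(\theta)=\psi_k(\theta)-\eta\langle\Delta_k,B(\theta)\rangle$ and $\psi_k(\bar\theta_{k+1})\ge\psi_k(\bar\theta_k)$. Hence, for every $\theta$,

$$E_{k+1}(\theta)\le E_k(\theta)+\eta\langle\Delta_k,B(\bar\theta_{k+1})-B(\theta)\rangle.\tag{3.4}$$

By (2.3),
$$\bar\theta_{k+1}-\theta_k=T(W_{k+1})(\bar\theta_{k+1}-z_k)+\eta T(\Delta_k)z_k,$$
so Lemma 3.1 gives $\|B(\bar\theta_{k+1})-B_k\|\le2\omega\zeta+4a$. Taking $\theta=\theta_*$ in (3.4), we obtain
$$E_{k+1}(\theta_*)\le E_k(\theta_*)+\eta\langle\Delta_k,B_k-J_*\rangle+2\omega a\zeta+4a^2.$$
Taking $\theta=z_k$ and using Lemmas 3.1 and 3.5, we obtain
$$E_{k+1}(z_{k+1})\le E_k(z_k)+2a\zeta-\zeta^2/(4f).$$
Add $\omega$ times this inequality to the preceding one. Since $4a\zeta-\zeta^2/(4f)\le16fa^2$,
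$$\Phi_{k+1}\le\Phi_k+\eta\langle\Delta_k,B_k-J_*\rangle+(4+16f\omega)a^2.$$
The last term is at most $\frac12\eta\|\Delta_k\|^2$, and Lemma 3.3 completes the proof. ∎

We now drop the normalization $M=1$ and state the main result.

THEOREM 3.7. *Let $F$ be as in Section 1, let (1.1) and (2.1) hold, and let $\Omega$ contain the closed ball of radius $\|x_0-x_*\|$ about $x_*$. Let $M$ and $\nu$ be as in step (1), and let $K\ge\max(\|L_0^{-1}\|_2,\|U_0^{-1}\|_2)$. Suppose that $\delta>0$ satisfies*

$$\|L_0U_0-J_*\|\le\delta,\qquad\gamma\|x_0-x_*\|\le\delta,\qquad\tau\equiv M^2K^4\delta\le\frac1{50}\min\Big(1,\frac\nu f\Big).\tag{3.5}$$

*Then the two-factor updating algorithm, with either rule, is well defined, and it either stops at $x_*$ or converges q-superlinearly to $x_*$. Over the steps that it takes,*

$$\|x_{k+1}-x_*\|\le9\tau\|x_k-x_*\|,\qquad\sum_k\frac{\|F(x_{k+1})\|^2}{\|F(x_k)\|^2}\le\nu(14\tau)^2,\tag{3.6}$$

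*and, for $k\ge1$,*

$$\|F(x_k)\|\le\Big(14\tau\sqrt{\nu/k}\Big)^k\|F(x_0)\|.\tag{3.7}$$

The principal cases are as follows.

| Rule | $\nu$ | Work per step | Condition on $\tau$ | Factor in (3.7) |
|---|---|---|---|---|
| entry | $1$ | $O(N)$ | $\tau\le1/(50f)$ | $(14\tau/\sqrt k)^k$ |
| entry | $f$ | $O(N)$ | $\tau\le1/50$ | $(14\tau\sqrt{f/k})^k$ |
| block | $1$ | $O(\sum_tf_t^2)$ | $\tau\le1/50$ | $(14\tau/\sqrt k)^k$ |

In the last line, the condition and the rate depend on the problem only through $\tau$. The first line gives the conclusion of [8, Theorem 3.9] with no restart and no row test.

COROLLARY 3.8. *Let $F$ be as in Section 1 and satisfy (1.1). Fix a row pivoting strategy whose multipliers are bounded by a given threshold, such as partial pivoting. There are $\varepsilon,\delta_0>0$ with the following property. Let $\|x_0-x_*\|<\varepsilon$, let $J_0$ have the sparsity of the Jacobian, and let $\|J_0-J_*\|<\delta_0$. Factor $PJ_0=L_0U_0$, and apply the algorithm to $PF$ with the entry rule, $\nu=1$, and*
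$$M=\max_{A\in\{L_0,U_0\}}(\|A\|_1\|A\|_\infty)^{1/2}.$$
*Then the iterates reach $x_*$ or converge to it q-superlinearly.*

*Proof.* Take the patterns from the symbolic factorization of $PJ$. The threshold bounds $L_0$ and $L_0^{-1}$ independently of $J_0$ and $P$. Hence $U_0=L_0^{-1}PJ_0$ and $U_0^{-1}=J_0^{-1}P^TL_0$ are uniformly bounded for $J_0$ near $J_*$. Thus $M$ and $K$ can be bounded uniformly. Since $f\le2n$, (3.5) holds when $\varepsilon$ and $\delta_0$ are small. ∎

**4. Examples.** We first show that, for $\nu=1$ and uniformly in $n$, only the constant in (3.7) can be improved.

*Example* 4.1. Fix $k\ge1$ and $0<\tau\le1/150$. Let $n=k+1$, $h=\tau/\sqrt k$ and $F(x)=(I+hS)x-e_1$, where $S$ is the lower shift matrix. Take $x_0=0$ and $L_0=U_0=I$, with $\mathfrak L$ lower bidiagonal and $\mathfrak U$ diagonal. Then (3.5) holds with $M=K=1$, $\gamma=0$ and $\delta=\tau$.

Panel $t$ cannot change until some step has a nonzero $t$th component. By induction, $x_j\in\operatorname{span}(e_1,\dots,e_j)$. The vector $u$ with $u_i=(-h)^{k+1-i}$ is orthogonal to the first $k$ columns of $I+hS$, and $\|u\|\le2$. Hence $|u^TF(x_k)|=h^k$, and
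$$\|F(x_k)\|\ge\tfrac12(\tau/\sqrt k)^k\|F(x_0)\|.$$

We turn to the method of [8]. It factors $PJ(x_0)=L_0U_0$ with partial pivoting. With $G=L_0^{-1}PF$, its steps satisfy $U_ks_k=-G(x_k)$. If $\|s_k\|\le\beta\|S_js_k\|$, where $S_j$ now refers to the pattern of $U$, it adds

$$(\|S_js_k\|^2)^+\,G_j(x_{k+1})\,(S_js_k)^T\tag{4.1}$$

to row $j$ of $U_k$. It restarts after $m$ steps. The next theorem shows that neither safeguard can simply be deleted, even when the initial Jacobian is exact. Its proof is in Appendix 1.

THEOREM 4.2. (a) *Let $F(a,b)=(a,\,b+a^2)$ and $x_0=(\varepsilon,2\varepsilon^2)$, where $0<\varepsilon<1/2$. If the row test is omitted and $m\ge2$, the equation for the second step of the method of [8] has no solution.*

(b) *Let $1<\beta<\infty$. There is a map $F:\mathbf R^5\to\mathbf R^5$ with Lipschitz continuous Jacobian, $F(0)=0$ and $J(0)$ nonsingular, together with a constant $C$ and a sequence of nonzero starting points tending to $0$, with the following property. From each of these points $x_0$, the method of [8] with $m\ge C\|x_0\|^{-2}$ arrives in finitely many steps at another zero $v$ of $F$, with $\|v\|>1$. In particular, without restarts it is not locally convergent at $0$.*

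**5. Conclusion.** The restarts and the row test are needed for the update of [8], but they are not needed for direct updating of sparse factors in general. One factorization suffices for local q-superlinear convergence, at the same order of cost per step.

There is a price. The entry rule stores the two extra sparse arrays $W_k$ and $z_k$, and $L_k$ does not keep a unit diagonal. The update is damped, so $L_{k+1}U_{k+1}$ need not satisfy the secant equation exactly. The analysis is local and assumes exact arithmetic. We report no numerical tests, and the value of $\eta$ was chosen to simplify the proof.

**Appendix 1.** Here we prove Theorems 3.7 and 4.2.

*Proof of Theorem* 3.7. Part 1: Constants. The scaling of Section 3 leaves $\tau$ unchanged, so let $M=1$. Put $\rho=K^2\delta$, $\omega=7\tau$ and $r_k=\|x_k-x_*\|$. Then
$$\delta\le\rho\le\tau=K^2\rho\le1/50,\qquad\omega\le1/7,\qquad\eta\le1/16.$$
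Since $f\tau\le\nu/50$,
$$(4+16f\omega)\eta=\frac{4+112f\tau}{16\nu}\le\frac12.$$
Take $\theta_*$ from Lemma 3.2(b). Then $\|\theta_*-\theta_0\|\le2\rho$, so $\theta_*\in\mathcal N$ and $\Phi_0\le2\rho^2$.

Part 2: Linear convergence. We prove by induction on $k$ that $r_{j+1}\le9\tau r_j$ for $j<k$, that $\|W_k\|\le\omega$, and that

$$\Phi_k+\frac\eta4\sum_{j<k}\|\Delta_j\|^2\le2\rho^2+\eta\sum_{j<k}\sigma_j^2.\tag{A.1}$$

These statements hold for $k=0$. Assume them for $k$.

(a) Bounds on the factors. By (1.1) and $9\tau\le1/5$,
$$\sigma_j\le\gamma(r_j+r_{j+1})/2\le0.6\,\delta\,5^{-j}\qquad(j<k).$$
Thus $\sum_{j<k}\sigma_j^2\le\rho^2$, and the right side of (A.1) is at most $33\rho^2/16$. By (3.2),

$$\|\theta_*-\bar\theta_k\|^2+\omega\|z_k-\bar\theta_k\|^2\le5.5\rho^2\le(2.4\rho)^2.\tag{A.2}$$

Hence $\|\bar\theta_k-\theta_0\|\le4.4\rho$, and (3.3) improves the bound on $W_k$ to

$$\|W_k\|\le5.5\tau.\tag{A.3}$$

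Also $\|z_k-\bar\theta_k\|^2\le5.5\rho^2/(7\tau)\le1/50$, so $\|z_k-\theta_0\|\le1/7+4.4\rho<1/3$. By (2.3), $\theta_k-\bar\theta_k=T(W_k)(z_k-\bar\theta_k)$. Then (A.2) gives
$$\|\theta_k-\bar\theta_k\|\le\omega\|z_k-\bar\theta_k\|\le2.4\sqrt\omega\,\rho\le\rho.$$
Therefore $z_k,\theta_k\in\mathcal N$ and $\|\theta_k-\theta_*\|\le3.4\rho$. Lemma 3.1 yields $\|B_k-J_*\|\le7\rho$.

(b) The step. We have $\|B_k-B_0\|\le8\rho$ and $\|B_0^{-1}\|_2\le K^2$. By the Banach lemma $B_k$ is nonsingular, and so are its two factors. Moreover,

$$\|B_k^{-1}\|_2\le K^2/(1-8\tau)\le1.2K^2.\tag{A.4}$$

From
$$x_{k+1}-x_*=B_k^{-1}\big[(B_k-J_*)(x_k-x_*)-\big(F(x_k)-J_*(x_k-x_*)\big)\big]$$
we obtain
$$r_{k+1}\le1.2K^2(7\rho+\gamma r_k/2)\,r_k\le9\tau r_k.$$
In particular $x_{k+1}\in\Omega$. If $F(x_k)=0$, the same estimate with $x_{k+1}=x_k$ shows that $x_k=x_*$.

(c) The update. By Lemma 3.3, $\|\Delta_k\|\le7\rho+\sigma_k\le8\rho$. With (A.3) this gives $\|W_{k+1}\|\le5.5\tau+\rho/2\le\omega$. So step (4) is well defined, and Lemma 3.6 applies. It gives (A.1) for $k+1$ and completes the induction.

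Part 3: Superlinear convergence. By (A.1),
$$\sum_k\|\Delta_k\|^2\le\frac4\eta\cdot\frac{33}{16}\rho^2=132\nu\rho^2.$$
By Lemma 3.3 and (A.4),
$$\|F(x_{k+1})\|=\|\Delta_ks_k\|\le1.2K^2\|\Delta_k\|\,\|F(x_k)\|.$$
Since $1.44\cdot132<14^2$, this proves the second bound in (3.6). The arithmetic–geometric mean inequality then gives (3.7).

If the sequence is infinite, (3.6) shows that $x_k\to x_*$ and $\|F(x_{k+1})\|/\|F(x_k)\|\to0$. As $J_*$ is nonsingular, $\|F(x)\|$ lies between two positive multiples of $\|x-x_*\|$ near $x_*$. Hence $r_{k+1}/r_k\to0$. ∎

*Proof of Theorem* 4.2(a). Here $P=U_0=I$ and $G(a,b)=(a,\,b+a^2-2\varepsilon a)$. Thus $s_0=(-\varepsilon,-\varepsilon^2)$ and $x_1=G(x_1)=(0,\varepsilon^2)$. By (4.1), $U_1=\operatorname{diag}(1,0)$, and $U_1s=-G(x_1)$ is inconsistent. ∎

*Proof of Theorem* 4.2(b). We prescribe the values of $F$ along a sequence of finite runs, and then interpolate.

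Part 1: Notation. Put
$$A=I-\beta e_1e_3^T,\qquad v=\beta e_1+e_3,\qquad h=\tfrac12\sqrt{\beta^2-1},\qquad\mu=h/\beta,\qquad\Lambda=\mu+1/\mu.$$
The letters $c$ and $q$ denote vectors in $\operatorname{span}(e_4,e_5)$. For $0<\varepsilon<1$ with $\varepsilon h\|v\|\le1/2$, put
$$L_0=I+\varepsilon e_3e_2^T,\qquad U(q)=A+e_3q^T.$$
Then $Av=U(q)v=L_0e_3=e_3$. Row 3 of $U$ will have the pattern $\{3,4,5\}$. About the other rows we use only that $S_je_1=0$ for $j\ge2$.

Every iterate will have the form

$$x=bv+ae_2+c,\tag{A.5}$$

and $F_1$ will vanish at each of them, so row 1 is never changed. If $F(x)=Ax$ and the current upper factor is $U(q)$, then $G(x)=(b-\varepsilon a)e_3+ae_2+c$. The step is

$$s=(b'-b)v-ae_2-c,\qquad b'=\varepsilon a+q^Tc,\tag{A.6}$$

and the next iterate is $b'v$.

Part 2: Three steps that increase $\|q\|$. Start from (A.5) with $\|x\|\le1$, $0\ne c\perp q$, $a=h\|c\|$ and $b=\varepsilon a$. Prescribe $F(x)=Ax$. By (A.6), the step is $s=-ae_2-c$ and the next point is $x'=bv$. Note that $\|x'\|\le\|x\|/2$ and $0<b\le1/2$.

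Prescribe $F(x')=(b-b^2)e_3$. Only row 3 has a nonzero correction. It passes the test, because $S_3s=-c$ and $\|s\|^2=(1+h^2)\|c\|^2\le\beta^2\|c\|^2$. The new factor is $U(q^+)$, where $q^+=q-(b-b^2)c/\|c\|^2$. Thus

$$\|q^+\|^2=\|q\|^2+\varepsilon^2h^2(1-b)^2\ge\|q\|^2+\varepsilon^2h^2/4.\tag{A.7}$$

The second step is $-(b-b^2)v$. It leads to $x''=b^2v$, with $\|x''\|\le\|x'\|/2$. All rows $j\ge2$ fail the test, since $\beta\|S_jv\|\le\beta<\|v\|$.

Now let $y$ be any sufficiently small point of the form (A.5), and prescribe $F(x'')=L_0U(q^+)(x''-y)$. The first component of this vector is zero, and the third step leads to $y$. For small $y$, all rows $j\ge2$ fail the test again, $\|y\|\le\|x''\|/2$, and
$$\|F(x'')-Ax''\|=\|L_0U(q^+)y\|\le\|x''\|^2.$$
So the cycle ends at $y$ with the factor $U(q^+)$, and $\|F(u)-Au\|\le\|u\|^2$ for $u=x,x',x''$. We may choose $y$ to be the start of another cycle.

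Part 3: A run that ends at $v$. Begin the first cycle with $q=0$ and $\|c\|=\varepsilon$, for small $\varepsilon$. Then $\varepsilon\le\|x_0\|\le(h+2)\varepsilon$. Prescribe
$$J(x_0)=L_0A=A+\varepsilon e_3e_2^T.$$
Partial pivoting makes no interchange and returns $L_0$ and $U(0)$. By (A.7), after at most $\lceil16\Lambda^2/(\varepsilon h)^2\rceil$ cycles we have $\|q\|\ge2\Lambda$.

Choose the end point $y$ of the last cycle as follows. Take a small $b'\in(0,1/2]$ and put $\lambda=\Lambda/(1-b')$, so that $\lambda\le\|q\|$. Choose $c$ with $\|c\|=b'/\lambda$ and $q^Tc=b'$, and let
$$y=(b'+\mu\|c\|)v+c.$$
This point tends to $0$ with $b'$. Prescribe $F(x)=Ax$ at $y$ and at $b'v$. We call these two points the final pair of the run, and note that $\|b'v\|\le\|y\|$.

By (A.6), the step from $y$ is $s=-\mu\|c\|v-c$, and it leads to $b'v$, where $G=b'e_3$. We have
$$\|S_3s\|^2=(1+\mu^2)\|c\|^2,\qquad\|s\|^2=\|S_3s\|^2+h^2\|c\|^2\le\beta^2\|S_3s\|^2.$$
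So row 3 is corrected, and its diagonal entry becomes
$$1-\frac{b'\mu}{(1+\mu^2)\|c\|}=1-\frac\lambda\Lambda=-\frac{b'}{1-b'}.$$
The next step is therefore $(1-b')v$, and it leads to $v$. Prescribe $F(v)=0$. The run has at most $C\|x_0\|^{-2}$ steps, where $C$ depends only on $\beta$, so no restart interrupts it.

Part 4: Interpolation. Construct infinitely many runs in succession. Take each $\varepsilon$ so small that $\|x_0\|$ is at most half the norm of $v$ and of every point of the earlier runs. Let $X$ consist of $v$ and the points $x,x',x''$ of all the cycles. Listed in this order, successive points of $X$ decrease in norm by a factor of at least two. Hence the balls of radius $\|u\|/4$ about the points $u\in X$ are disjoint. For the same reason they contain no point of a final pair.

For $u\in X$, let $p_u$ be the prescribed value of $F(u)-Au$. Let $Q_u=\varepsilon e_3e_2^T$ if $u$ starts a run with parameter $\varepsilon$, and let $Q_u=0$ otherwise. Then $\|p_u\|\le\|u\|^2$ and $\|Q_u\|\le\|u\|$. Take a smooth function $\chi$, supported in the open unit ball and equal to $1$ near $0$, and define
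$$F(x)=Ax+\sum_{u\in X}\chi\Big(\frac{4(x-u)}{\|u\|}\Big)\big(p_u+Q_u(x-u)\big).$$

This map has all the prescribed values and Jacobians. The sum is smooth away from $0$, with uniformly bounded second derivatives. Near $0$ it is $O(\|x\|^2)$ and its derivative is $O(\|x\|)$. Thus $F(0)=0$, $J(0)=A$, and $J$ is Lipschitz continuous on $\mathbf R^5$. Finally, the term with $u=v$ makes $F_3$ depend on every variable, so row 3 of $U$ has the pattern assumed in Part 1. ∎
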